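# Exact coupling of an unknown Markov chain with sublinearly many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many generative-model calls are needed to make trajectories of an unknown Markov chain coalesce without changing their distributions. With $n$ states and mixing time $T$, independent simulation of two trajectories takes order $nT$ calls in the worst case. We give an exact coupling that takes $\tilde O(\sqrt n\,T)$ calls and needs no bound on $T$. More generally, merging $k$ trajectories within $\tilde O(wT)$ steps costs $\tilde\Theta((\sqrt{kn}+n/w)T)$ calls. The lower bound holds even if the mixing time is known up to a constant factor.

## 1 INTRODUCTION

In average-reward reinforcement learning, a difference of $Q$-values is an infinite sum of expected reward differences. It can be estimated without bias from two trajectories that coalesce, since the terms after coalescence vanish. The same device underlies unbiased Markov chain Monte Carlo (Glynn and Rhee, 2014; Jacob et al., 2020) and unbiased solution of the Poisson equation (Douc et al., 2022). Two quantities matter: the number of samples used, and the coalescence time, which bounds the size of the estimate.

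Zahavy et al. (2020) studied this device when only a generative model is available and the mixing time $T$ is unknown. They proved that two independent simulations on $n$ states coalesce within $2nT$ steps in expectation, and gave a chain that requires $nT/6$ steps (their Theorems 4 and 5). For simulations from all $n$ states, $\tilde O(nT)$ calls suffice (Propp and Wilson, 1998). We know of no better general bound for two trajectories. However, the example of Zahavy et al. restricts only independent simulation, whereas the estimator requires only that each trajectory have the correct distribution.

If the transition matrix is known, a maximal coupling coalesces in $O(T)$ expected steps (Griffeath, 1975). Applying it to an estimated matrix would introduce bias. The one-step problem of coupling two distributions from samples alone is studied in a recent preprint (arXiv:2612.50499), in a version where one of the draws must be retained.

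One might instead exploit the birthday effect. Two independent paths can cross after about $\sqrt n$ steps, long before they meet; see Peres et al. (2017) for such intersection times. But the paths reach the crossing at different times. Moreover, choosing paths because they cross changes their distribution.

In this work we show that **crossings can be turned into exact coalescence**, and we determine the cost. Let $q$ be the number of calls and $\tau$ the time at which $k$ trajectories are merged. In Section 3 we prove that, on the chain of Zahavy et al., every exact algorithm satisfies
$$\mathbb E\tau=\Omega(T),\qquad \mathbb Eq=\Omega(\sqrt{kn}\,T),\qquad \mathbb Eq\cdot\mathbb E\tau=\Omega(nT^2).$$
In Section 2 we show that these are the only constraints, up to factors polylogarithmic in $n$. The algorithm works for every ergodic chain and does not know $T$. For two trajectories the results are as follows.

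| Method | Calls | Coalescence time |
|---|---|---|
| Independent simulation | $O(nT)$ | $O(nT)$ |
| Theorem 4, fewest calls | $\tilde O(\sqrt n\,T)$ | $\tilde O(\sqrt n\,T)$ |
| Theorem 4, earliest coalescence | $\tilde O(nT)$ | $\tilde O(T)$ |

Section 4 applies the coupling to differences of $Q$-values.

Several ingredients are classical. Markov paths with the same start and the same transition counts are equally likely (Whittle, 1955; Diaconis and Freedman, 1980), and they can be resampled efficiently (Kandel et al., 1996). Exchanging segments between interleaved repeats is the transposition of Ukkonen (1992), whose appearance at the birthday scale is known from DNA sequencing (Dyer et al., 1994). We also use the standard second-moment bound for planted distributions. The new step in the upper bound is Lemma 1: a logarithmic number of repeats hides, given the counts, which state follows a given one by exactly $L$ steps.

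### 1.1 PRELIMINARIES

Let $P$ be an ergodic transition matrix on a set $S$ of $n\ge2$ states, with stationary distribution $\mu$. A call to the **generative model** at $u$ returns an independent sample of $P(u,\cdot)$.

We write $\mathrm{TV}$ for total-variation distance, both between distributions and between the laws of random variables. The **mixing time** $T$ is the least $t$ with $\max_x\mathrm{TV}[P^t(x,\cdot),\mu]\le1/8$. We use two standard facts (Levin and Peres, 2017, Chapter 4). First,
$$\max_x\mathrm{TV}[P^t(x,\cdot),\mu]\le4^{-\lfloor t/T\rfloor}.\tag{1}$$
Second, if all rows of $P$ dominate one measure of mass $\kappa$, the left side is at most $(1-\kappa)^t$.

A **coupler** is a randomized algorithm that receives $S$ and distinct states $x_1,\dots,x_k$, where $2\le k\le n$. It makes $q$ adaptive calls and outputs an integer $\tau$ and paths $(X^i_0,\dots,X^i_\tau)$ with $X^i_0=x_i$ and a common last state. Extend all the paths by one fresh trajectory from that state. The coupler is **exact on $P$** if it halts almost surely and each extended path $X^i$ has the law of the chain started at $x_i$. Independent simulation with merging is an example.

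For a word $W=(W_0,\dots,W_m)$, its **counts** $C=C(W)$ record how often each ordered pair of letters occurs consecutively. View these $m$ transitions as distinguishable edges of a directed multigraph. A **rearrangement** is an ordering of all the edges that again forms a walk from $W_0$.

By the BEST theorem, rearrangements correspond to orderings of the outgoing edges at each vertex in which the last edges of the vertices other than $W_m$ form a spanning tree directed to $W_m$. With the matrix-tree theorem, this gives an exact polynomial-time uniform sampler (see Kandel et al., 1996). We use this fact only for running time.

### 1.2 EXAMPLE

Suppose that every row of $P$ is uniform. After drawing about $\sqrt n$ successors of each of two states, we find a common successor and could merge there. On other chains, however, this rule favors likely states too strongly. Our lower bound on $\mathbb Eq\cdot\mathbb E\tau$ quantifies this bias.

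There is a different choice that can be made without bias. The paths
$$x\,a\,b\,c\,a\,d\,b\,e\qquad\text{and}\qquad x\,a\,d\,b\,c\,a\,b\,e$$
use the same transitions, so they are equally likely under *every* chain. The first visits $c$ at time 3 and the second at time 4. Having observed one, we may toss a fair coin to choose between them. The number of such choices grows exponentially with the number of repeated states, and we will use them to align the arrival times of different trajectories.

## 2 COALESCENCE BY REARRANGING TRANSITIONS

### 2.1 WHAT THE COUNTS REVEAL

We begin with independent letters. Let $K\ge2$ be even, let $w,D,G$ be positive integers, and put
$$L=Kw,\qquad m=G+K(D+2w),\qquad J=G+\tfrac K2(D+2w)-w.\tag{2}$$

**Lemma 1.** *Let $0\le p\le G-L$. Let $W_0,\dots,W_p$ be fixed letters, and let $W_{p+1},\dots,W_m$ be i.i.d. from any distribution with at most $a$ atoms. With $\rho=a/(wD)$,*
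$$\mathrm{TV}\big[(C,W_{p+L}),\,(C,W_J)\big]\le\sqrt{(1+\rho)^K-1+D\rho^K}.$$

The position $J$ does not depend on $p$. So when the bound is small, the letter $L$ steps after position $p$ has nearly the same law, given the counts, for every $p$. The proof plants $K$ repeated letters that allow position $J$ to be moved to position $p+L$, and shows that the planting is nearly undetectable both before and after the move. It appears in Appendix A.

### 2.2 A SINGLE ROUND

Fix an integer $1\le w\le n$, which controls the trade-off. Use (2) with
$$K=2+2\lceil\log_2n\rceil,\qquad D=\lceil2\cdot10^4Kn/w\rceil,\qquad G=(200k+1)L.$$
Also set
$$\eta=\tfrac1{50},\qquad \alpha=\eta/L,\qquad N=2500(m+1),\qquad t^*=T\lceil\log_4(50m)\rceil.$$
Only the analysis uses $t^*$.

For $a=2n$ we have $\rho\le10^{-4}/K$. Hence $(1+\rho)^K-1\le2\cdot10^{-4}$ and $D\rho^K\le2n\rho^{K-1}\le2\cdot10^{-4}$. The bound in Lemma 1 is therefore at most $\eta$.

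A round advances trajectories at distinct states $y_1,\dots,y_{k'}$, where $k'\le k$, by $L$ blocks of $t$ steps each. It generates a word whose letters are states and **markers** $\star_1,\dots,\star_{k'}$. The marker $\star_i$ means a restart at $y_i$.

Let $p_i$ be the first position of $\star_i$ in a word $W$, with $p_i=\infty$ if there is none. Define
$$F_i(W)=\begin{cases}W_{p_i+L}&\text{if }p_i\le G-L\text{ and none of }W_{p_i+1},\dots,W_{p_i+L}\text{ is a marker},\\ \bot&\text{otherwise.}\end{cases}$$

> **Algorithm 1: one round with block length $t$**
>
> 1. Set $W_0=y_1$. For $s=1,\dots,m$, with probability $\alpha$ let $W_s$ be a uniformly random marker. Otherwise simulate $t$ steps of $P$ from $W_{s-1}$ (from $y_i$ if $W_{s-1}=\star_i$), let $W_s$ be the last state, and attach the simulated path to the edge $(W_{s-1},W_s)$.
> 2. Draw $N$ independent uniform rearrangements. Attached paths move with their edges. Let $\hat\nu_i$ be the empirical distribution of $F_i$ over these rearrangements.
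> 3. Draw $Z_1\sim\hat\nu_1$. For each $i>1$, draw $Z_i$ given $Z_1$ according to a maximal coupling of $\hat\nu_1$ and $\hat\nu_i$.
> 4. For each $i$, choose uniformly among the $N$ rearrangements one with $F_i=Z_i$. If $Z_i\ne\bot$, output the concatenation of the $L$ paths that follow its first $\star_i$. Otherwise output a fresh simulation of $Lt$ steps from $y_i$.

A round makes at most $(m+kL)t$ calls and takes time polynomial in $n$ and $t$. The next two lemmas show that it is always exact, and that it merges trajectories once $t$ is large enough.

**Lemma 2.** *For every $P$ and $t$, the $i$-th output of Algorithm 1 has the law of $Lt$ steps of $P$ from $y_i$.*

*Proof.* Call an edge together with its attached path, if any, a card. The probability of a sequence of cards in step 1 is a product with one factor per card. The factor is $\alpha/k'$ for a restart, and otherwise $1-\alpha$ times the probability of the attached path.

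Thus all valid sequences with a given multiset of cards are equally likely. Each arises from the same number of rearrangements, namely the product of the factorials of the card multiplicities. So a uniform rearrangement has the same law as the original sequence.

Given the outcomes of steps 1 and 2, $Z_i$ has law $\hat\nu_i$. The index chosen for $i$ in step 4 is therefore uniform on $\{1,\dots,N\}$, and the chosen sequence also has the law of the original one.

In a sequence with this law, condition on the positions and identities of all markers. These are generated independently of the moves of $P$, and they determine whether $F_i=\bot$. If $F_i\ne\bot$, the $L$ paths after the first $\star_i$ form an ordinary simulation from $y_i$. If $F_i=\bot$, the output is such a simulation by construction. ∎

**Lemma 3.** *If $t\ge t^*$, then for each $i$ the outputs $1$ and $i$ end in the same state with probability at least $3/4$.*

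*Proof.* The endpoints agree whenever $Z_i=Z_1\ne\bot$. The failure probability is therefore at most
$$\mathbb E\,\mathrm{TV}[\hat\nu_1,\hat\nu_i]+\Pr[F_1=\bot].\tag{3}$$
For every $j$,
$$\Pr[F_j=\bot]\le(1-\alpha/k)^{200kL}+\alpha L\le e^{-4}+\eta\le2\eta.\tag{4}$$

Let $\nu_j$ be the law of $F_j(W)$ given $C$. Since $W$ is a Markov chain, given $C$ it is uniform over the words from $W_0$ with these counts. Given the outcome of step 1, the word of a uniform rearrangement has this same distribution. Hence $\hat\nu_j$ is the empirical distribution of $N$ independent samples of $\nu_j$. As $\nu_j$ has at most $m+1$ atoms, Cauchy–Schwarz gives
$$\mathbb E\,\mathrm{TV}[\hat\nu_j,\nu_j]\le\tfrac12\sqrt{(m+1)/N}=\eta/2.$$
It remains to bound
$$\mathbb E\,\mathrm{TV}[\nu_1,\nu_i]=\mathrm{TV}[(C,F_1),(C,F_i)].\tag{5}$$

Let $\lambda$ be the distribution that picks a uniform marker with probability $\alpha$ and a sample of $\mu$ otherwise. It has at most $2n$ atoms. By (1), each transition of $W$ is within $\eta/m$ of $\lambda$. Replacing $W_1,\dots,W_m$ by i.i.d. samples of $\lambda$ thus changes the law of $W$ by at most $\eta$, and the right side of (5) by at most $2\eta$. The bound (4) still holds.

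For the i.i.d. word, let $F'_j=W_{p_j+L}$ if $p_j\le G-L$, and $F'_j=W_J$ otherwise. In the first case, condition on $p_j$ and the letters up to that position, and apply Lemma 1. Averaging gives $\mathrm{TV}[(C,F'_j),(C,W_J)]\le\eta$. By (4), $\Pr[F_j\ne F'_j]\le2\eta$. So both $(C,F_1)$ and $(C,F_i)$ are within $3\eta$ of $(C,W_J)$.

Consequently (5) is at most $8\eta$ for the actual word, and (3) is at most $8\eta+\eta+2\eta<1/4$. ∎

### 2.3 UNKNOWN MIXING TIME

By Lemma 2, a block length that is too short wastes calls but causes no bias. We can therefore try increasing block lengths.

**Theorem 4.** *For every integer $1\le w\le n$ there is a coupler that is exact on all ergodic chains on $S$, uses no information about $T$, and satisfies*
$$\mathbb E\tau=O\big(wT\log^2n\log k\big),\qquad \mathbb Eq=O\Big(\Big(kw+\frac{n\log n}{w}\Big)T\log^2n\log k\Big).$$
*In particular, $w=\lceil\sqrt{(n\ln n)/k}\,\rceil$ gives $\mathbb Eq=O(\sqrt{kn}\,T\log^{5/2}n\log k)$.*

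*Proof.* Let $R=\lceil\log_2k\rceil$. In stage $j=0,1,\dots$, run $R$ rounds with $t=2^j$. Each round uses fresh randomness and receives the distinct current states, with the state of trajectory 1 listed first. Trajectories at the same state receive the same continuation. Stop when a round ends with all trajectories at one state.

The round boundaries are deterministic times. By Lemma 2, given all earlier rounds, the next segment of each trajectory is a path of $P$ from its current state. The same holds for the fresh continuation after stopping. By induction, every trajectory has the correct law.

Let $j^*=\lceil\log_2t^*\rceil$. By Lemma 3 and a union bound, each stage $j\ge j^*$ fails to merge all trajectories with conditional probability at most $(k-1)4^{-R}\le1/4$. Stage $j^*+h$ is thus reached with probability at most $4^{-h}$. The sum $U$ of the block lengths of all executed rounds satisfies
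$$\mathbb EU\le R\,2^{j^*}\Big(1+\sum_{h\ge0}2^{-h}\Big)\le6Rt^*=O(T\log n\log k).$$
Finally, $\tau=LU$ and $q\le(m+kL)U$, where $L=O(w\log n)$ and $m+kL=O(kw\log n+(n/w)\log^2n)$. ∎

## 3 LOWER BOUNDS

We now show that Theorem 4 is tight up to logarithmic factors. For $n\ge3$ and $0<\epsilon\le1/2$, take the chain from Theorem 5 of Zahavy et al. (2020):
$$P(u,v)=(1-\epsilon)\mathbf 1_{u=v}+\epsilon/n.$$
Its distance from stationarity at time $t$ is $(1-1/n)(1-\epsilon)^t$, so $1/\epsilon\le T\le3/\epsilon$.

Throughout this section, fix a coupler that is **exact on all ergodic chains on $S$ with mixing time at most $4/\epsilon$**. It may depend on $\epsilon$. This class contains every ergodic chain whose rows dominate a common measure of mass $2\epsilon/3$, since $\lceil3\ln8/(2\epsilon)\rceil\le4/\epsilon$.

A *run* consists of the calls $u_1,\dots,u_q$, their answers $v_1,\dots,v_q$, and the output. Under a chain $P'$, its probability is $\prod_iP'(u_i,v_i)$ times a factor that does not depend on $P'$. A *jump* is a transition between distinct states.

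**Lemma 5.** *Under $P$, almost surely every jump in the output paths was observed in some call.*

*Proof.* Suppose that a run of positive probability outputs an unobserved jump $u\to v$. Obtain $P'$ from $P$ by moving the mass of entry $(u,v)$ to entry $(u,u)$. This chain is ergodic since $n\ge3$, and its rows dominate a common measure of mass $\epsilon(n-1)/n\ge2\epsilon/3$. The same run has positive probability under $P'$ and outputs an impossible transition, contradicting exactness. ∎

**Lemma 6.** *Under $P$, for all real $M,\ell\ge1$,*
$$\Pr[q\le M,\ \tau\le\ell]\le\frac{2\epsilon\ell\,(1+4\epsilon M)}{n}.$$

*Proof.* The idea is that the output must pass through a state that was sampled twice. If we raise the probability of that state, double samples become quadratically more likely, while visits by a true trajectory become only linearly more likely.

Let $X,Y$ be the first two trajectories, starting at $x,y$, and put $\theta=1/(2M)$. At least one of them must jump by time $\tau$, so
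$$\Pr[\tau\le\ell]\le2\epsilon\ell\qquad\text{for all }\ell>0.\tag{6}$$
If $\theta<\epsilon/n$, then $2\epsilon M>n$ and (6) proves the lemma. Assume from now on that $\theta\ge\epsilon/n$.

With probability at least $1-2\epsilon\ell/n$, the path $X$ avoids $y$ and $Y$ avoids $x$ up to time $\ell$. Suppose that this happens, that $q\le M$, and that $\tau\le\ell$. Let $z$ be the first state of $Y$ that belongs to $\{X_0,\dots,X_\tau\}$. Then $z\notin\{x,y\}$. The path $Y$ jumps to $z$ from outside this set, and $X$ jumps to $z$ from inside it. By Lemma 5, both jumps were observed. Hence the following event holds for some $z\ne x$:
$$E_z=\{q\le M,\ \tau\le\ell,\ z\in\{X_1,\dots,X_\tau\},\text{ and at least two calls produce jumps to }z\}.$$

Fix $z\ne x$ and define
$$P_z(u,v)=(1-\theta)P(u,v)+\theta\,\mathbf 1_{v=z}.$$
Its entries are positive and its rows dominate a common measure of mass at least $\epsilon$, so the coupler is exact on it. Since $E_z$ requires $X$ to enter $z$ by time $\ell$,
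$$\Pr\nolimits_{P_z}[E_z]\le\ell(\theta+\epsilon/n)\le2\ell\theta.$$

Passing from $P$ to $P_z$ multiplies the probability of each answer by at least $1-\theta$, and that of each jump to $z$ by at least $\theta n/\epsilon$. On $E_z$ we have $(1-\theta)^q\ge1/2$. Therefore
$$\Pr\nolimits_{P_z}[E_z]\ge\tfrac12(\theta n/\epsilon)^2\Pr\nolimits_P[E_z].$$
The last two displays give $\Pr_P[E_z]\le8\epsilon^2\ell M/n^2$. Sum over $z$ and add $2\epsilon\ell/n$. ∎

**Theorem 7.** *Under $P$, for any $k\ge2$ distinct starting states,*
$$\mathbb E\tau\ge\frac1{8\epsilon},\qquad \mathbb Eq\ge\frac{\sqrt{kn}}{16\epsilon},\qquad \mathbb Eq\cdot\mathbb E\tau\ge\frac{n}{384\,\epsilon^2}.$$

*Proof.* The first bound follows from (6) with $\ell=1/(4\epsilon)$.

For the second, consider the undirected graph of observed jumps. Call a state *active* if it is a starting state or an endpoint of an observed jump. By Lemma 5, the starting states lie in one component when the coupler halts. The number of components containing a starting state can fall only at a jump to an already active state, and then by at most one. So at least $k-1$ such jumps occur.

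Before call $i$, the expected number of active states is at most $k+2\epsilon(i-1)$. The expected number of such jumps in the first $M$ calls is thus at most $(\epsilon Mk+\epsilon^2M^2)/n$. For $M=\lfloor\sqrt{kn}/(8\epsilon)\rfloor$, Markov's inequality gives
$$\Pr[q\le M]\le\frac{\epsilon Mk+\epsilon^2M^2}{n(k-1)}\le\frac14+\frac1{32}<\frac12.$$
Hence $\mathbb Eq\ge(M+1)/2$, which proves the second bound.

For the third, we may assume both expectations are finite. Apply Lemma 6 with $M=4\mathbb Eq$ and $\ell=4\mathbb E\tau$. Its left side is at least $1/2$ by Markov's inequality. The second bound gives $\epsilon M\ge1/2$, so its right side is at most $12\epsilon^2\ell M/n=192\,\epsilon^2\,\mathbb Eq\,\mathbb E\tau/n$. ∎

Thus a coupler with $\mathbb E\tau\le wT$ makes $\Omega((\sqrt{kn}+n/w)T)$ calls in expectation. Theorem 4, run with parameter $\lceil\min\{w,\sqrt{n/k}\}\rceil$, matches both quantities up to factors polylogarithmic in $n$, for every $w\ge1$.

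## 4 ESTIMATING DIFFERENCES OF Q-VALUES

Let $P$ be the chain of a policy, and let $\phi:S\to[0,1]^d$ be a reward or feature map. After two first actions lead to states $x$ and $y$, the rest of the difference of $Q$-values is
$$\Delta(x,y)=\sum_{s\ge0}\big(P^s\phi(x)-P^s\phi(y)\big).$$
Zahavy et al. (2020) estimate such differences for apprenticeship learning and policy gradients. The iteration bound in their Theorem 9 is quadratic, up to logarithms, in the exponential tail scale $b$ of the estimate. Their general guarantee is $b=O(nT)$ at a cost of $O(nT)$ calls. We improve it using a schedule in the spirit of Luby et al. (1993).

**Corollary 8.** *For every integer $1\le w\le\sqrt n$ there is an unbiased estimator $g$ of $\Delta(x,y)$ that uses no information about $T$, makes $\tilde O(nT/w)$ calls in expectation, and satisfies*
$$\Pr[\|g\|_\infty>\ell b]\le e^{-\ell}\quad\text{for all }\ell\ge1,\qquad\text{where } b=\tilde O(wT).$$
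*Here $\tilde O$ hides logarithms of $n$ and $T$.*

*Proof.* If $x=y$, return $0$. Otherwise use the coupler of Theorem 4 with $k=2$ and a different schedule. In stage $h=0,1,\dots$, run $\lfloor2^{h-j}/(j+1)^2\rfloor$ rounds with $t=2^j$ for each $0\le j\le h$. The proof of exactness is unchanged. The block lengths through stage $h$ sum to less than $2^{h+2}$.

Put $\Gamma=2^{j^*}(j^*+1)^2=\tilde O(T)$. The first stage with $2^h\ge\lceil\ell\rceil\Gamma$ contains at least $\lceil\ell\rceil$ rounds with $t=2^{j^*}\ge t^*$. By Lemma 3,
$$\Pr[U>16\ell\Gamma]\le4^{-\ell}\qquad(\ell\ge1).$$
This gives the bound on calls, since $q\le(m+2L)U$ and $m+2L=\tilde O(n/w)$.

Return $g=\sum_{s<\tau}(\phi(X^1_s)-\phi(X^2_s))$. Since $\|g\|_\infty\le\tau=LU$, we may take $b=16L\Gamma$. The extended trajectories agree from time $\tau$ on, and $\mathbb E\tau<\infty$. Dominated convergence and exactness therefore give $\mathbb Eg=\Delta(x,y)$. ∎

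With $w=1$, the scale $b$ is optimal up to logarithms. Indeed, on the chain of Section 3 with $\phi=\mathbf 1_x$ we have $\Delta(x,y)=1/\epsilon$, while the tail bound implies $|\mathbb Eg|\le2b$.

## 5 DISCUSSION

The $nT$ cost of independent coalescence can be reduced by a factor of about $\sqrt n$, and no further, while keeping both trajectories exact. Earlier coalescence is possible at a proportional increase in calls. Knowing the mixing time changes this trade-off by at most logarithmic factors. For $k=n$, the known $\tilde O(nT)$ cost is already optimal up to logarithms.

Our constants are large, and the correct powers of $\log n$ remain open. The lower bounds on calls apply to algorithms that output trajectories. They do not cover every unbiased estimator of $Q$-values.

## A PROOF OF LEMMA 1

Let $\lambda$ be the distribution of the random letters, $a_0\le a$ its number of atoms, and $\mathbb P$ the law of $W$.

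**Planted pairs.** Let $\mathcal M$ be a set of disjoint pairs of positions in $\{p+1,\dots,m\}$. Let $\mathbb P_{\mathcal M}$ be the law under which the two positions of each pair share one sample of $\lambda$, each other position after $p$ gets its own sample, and all samples are independent. Its density with respect to $\mathbb P$ is
$$\Lambda_{\mathcal M}(W)=\prod_{\{i,i'\}\in\mathcal M}\frac{\mathbf 1[W_i=W_{i'}]}{\lambda(W_i)}.$$

The union of two such sets is a multigraph made of paths and cycles, where a common pair counts as a cycle. The expectation of $\Lambda_{\mathcal M}\Lambda_{\mathcal M'}$ factors over its components. A component with $V$ vertices and $E$ edges contributes $\sum_z\lambda(z)^{V-E}$, summed over the atoms. This equals $1$ for a path and $a_0$ for a cycle. Hence
$$\mathbb E_{\mathbb P}[\Lambda_{\mathcal M}\Lambda_{\mathcal M'}]=a_0^{\#\text{cycles}(\mathcal M\cup\mathcal M')}.\tag{7}$$

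**Choosing the positions.** Call $\{0,\dots,G\}$ cell $0$. Divide $\{G+1,\dots,m\}$ into $K$ consecutive cells of size $D+2w$, and name them, from left to right,
$$2,4,\dots,K,\ 1,3,\dots,K-1.$$
The *core* of such a cell consists of its middle $D$ positions. By (2), $J$ is the last position of the core of cell $K$.

Make the following choices independently.

- For $1\le j\le K$, choose $c_j$ uniformly from $\{p+(j-1)w+1,\dots,p+jw\}$.
- For $1\le j<K$, choose $d_j$ so that $p+jw+d_j$ is uniform on the core of cell $j$.

Set $d_0=0$ and $d_K=J-p-L$, and define
$$u_j=c_j+d_j,\qquad v_{j-1}=c_j+d_{j-1}\qquad(1\le j\le K).$$
Each of $u_j,v_j$, when defined, lies in cell $j$. Also $u_j<v_j$ for $1\le j<K$, and $v_0>p$, and $u_K\le J<u_1$.

These $2K$ positions cut a word into the following segments, where adjacent segments share an endpoint:
$$A_0=[0,v_0],\qquad A_K=[u_K,u_1],\qquad B_K=[v_{K-1},m],$$
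$$A_j=[u_j,v_j],\qquad B_j=[v_{j-1},u_{j+1}]\qquad(1\le j<K).$$
By the order of the cells, the word reads
$$A_0\,B_1A_2\,B_3A_4\cdots B_{K-1}A_K\ \ A_1B_2\,A_3B_4\cdots A_{K-1}B_K.\tag{8}$$

**The exchange.** Let $\mathcal M^1$ have $j$-th pair $\{v_{j-1},u_j\}$, for $1\le j\le K$. Draw a word from $\mathbb P_{\mathcal M^1}$, and let $z_j$ be the letter of its $j$-th pair. For $1\le j<K$, both $A_j$ and $B_j$ begin with $z_j$ and end with $z_{j+1}$. Exchanging them for every odd $j$ therefore preserves the counts, and turns (8) into
$$A_0A_1\cdots A_K\ \ B_1B_2\cdots B_K.\tag{9}$$

In (9), segment $A_j$ starts at position $c_j$ for $1\le j\le K$, because $v_0=c_1$ and $v_j-u_j=c_{j+1}-c_j$. Let $e_j$ be the position where $B_j$ starts in (9). From $e_1=c_K+u_1-u_K$ and $e_{j+1}-e_j=u_{j+1}-v_{j-1}$ we get
$$e_j=c_j+d_{j-1}+d_j-d_K.$$
Position $J$ of (8) lies in $A_K$, before its end, and moves to $J-d_K=p+L$. In particular,
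$$p<c_1<\dots<c_K\le p+L<e_1<\dots<e_K\le m.\tag{10}$$

Let $\mathcal M^2$ have $j$-th pair $\{c_j,e_j\}$. The exchange keeps $W_0,\dots,W_p$ fixed, puts $z_j$ at both $c_j$ and $e_j$, and relocates the other independent letters bijectively. The new word thus has law $\mathbb P_{\mathcal M^2}$. Writing $\mathbb P^r$ for the average of $\mathbb P_{\mathcal M^r}$ over $c$ and $d$, we conclude that
$$\text{the law of }(C,W_J)\text{ under }\mathbb P^1\text{ equals the law of }(C,W_{p+L})\text{ under }\mathbb P^2.\tag{11}$$

It remains to show that $\mathbb P^1$ and $\mathbb P^2$ are close to $\mathbb P$. Fix $r\in\{1,2\}$, and let $\mathcal M,\mathcal M'$ be independent copies of $\mathcal M^r$. Primes refer to the second copy.

**Every cycle is a common pair with the same index.** The vertex set of a cycle in $\mathcal M\cup\mathcal M'$ is a union of pairs of $\mathcal M$, with index set $I$. It is also a union of pairs of $\mathcal M'$, with index set $I'$.

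For $r=1$, the number of its vertices in cell $j$ is $\mathbf 1[j\in I]+\mathbf 1[j+1\in I]$, and likewise for $I'$. Going through $j=0,1,\dots$ gives $I=I'$. Since $u_j<v_j$ and $u'_j<v'_j$ within each cell, the vertices agree index by index.

For $r=2$, (10) gives $\{c_j\}_{j\in I}=\{c'_j\}_{j\in I'}$ and $\{e_j\}_{j\in I}=\{e'_j\}_{j\in I'}$. The ranges of different $c_j$ are disjoint, so $I=I'$ and $c_j=c'_j$ on $I$. Both $e$ and $e'$ are increasing, so also $e_j=e'_j$ on $I$.

In both cases the number of cycles is $|\mathcal I|$, where $\mathcal I$ is the set of indices $j$ at which the two $j$-th pairs agree.

**Agreement is unlikely.** Condition on $c',d'$ and fix $I\subseteq\{1,\dots,K\}$. Agreement at $j$ prescribes the value of $d_j-d_{j-1}$ if $r=1$, and of $d_j+d_{j-1}$ if $r=2$. Given $d$, it also prescribes $c_j$. The conditions on $c$, for all $j\in I$, hold with probability at most $w^{-|I|}$.

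Suppose that some index $j_0$ is not in $I$. Reveal $d_1,\dots,d_{j_0-1}$ in this order, and then $d_{K-1},\dots,d_{j_0}$. The equation for $j<j_0$ determines $d_j$ from $d_{j-1}$, and the equation for $j>j_0$ determines $d_{j-1}$ from $d_j$. Each equation thus fixes a different, newly revealed variable, so all of them hold with probability at most $D^{-|I|}$. If $I=\{1,\dots,K\}$, discard one equation to get $D^{-(K-1)}$. Therefore
$$\Pr[I\subseteq\mathcal I]\le\begin{cases}(wD)^{-|I|}&\text{if }|I|<K,\\ D\,(wD)^{-K}&\text{if }|I|=K.\end{cases}$$

**Conclusion.** Let $\Lambda$ be the density of $\mathbb P^r$ with respect to $\mathbb P$. By (7),
$$\mathbb E_{\mathbb P}\Lambda^2=\mathbb E\,a_0^{|\mathcal I|}=\sum_I(a_0-1)^{|I|}\Pr[I\subseteq\mathcal I]\le(1+\rho)^K+D\rho^K.$$
By Cauchy–Schwarz, for $r=1,2$,
$$\mathrm{TV}[\mathbb P^r,\mathbb P]=\tfrac12\mathbb E_{\mathbb P}|\Lambda-1|\le\tfrac12\sqrt{(1+\rho)^K-1+D\rho^K}.$$
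The lemma follows from (11) and the triangle inequality. ∎
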